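# Double Boosting for High Dimensional IV Regression Models: Counterexamples and a Short Proof of a Corrected Selection Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Lee and Xu (2018) asserts that Double Boosting (DB) selects only strongly valid and strongly relevant instruments. We show that it is false as stated, so no proof at full strength exists. We give a short proof of a corrected theorem, which adds regularity and rate conditions. It requires that some desirable instrument be correlated with the initial residual, and that every unwanted instrument be either detectably invalid or nearly uncorrelated with that residual and with the desirable instruments. The original criterion also needs a limit on the number of nearly uncorrelated instruments. Adding one to its validity statistic allows exponentially many. For a fixed number of instruments, under regularity and nondegeneracy conditions, we give a necessary and sufficient condition for consistent selection.

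**Key Words:** Instrument selection, Boosting, Irrelevant instruments, Locally invalid instruments, Selection consistency.

**JEL Classification:** C1, C5

## 1 Introduction

Belloni, Chen, Chernozhukov, and Hansen (2012) use Lasso to choose among many instruments. Ng and Bai (2008) use $L_2$Boosting, whose prediction consistency in high dimensions is due to Bühlmann (2006). Both approaches take the validity of the candidates as given.

Liao (2013) allows invalid moments, and Cheng and Liao (2015) select on validity and relevancy together, starting from a small set of trusted moments. Within that framework, Lee and Xu (2018, LX henceforth) propose DB. At each iteration it minimizes the ratio of an invalidity statistic to a relevancy statistic.

Theorem 2 of LX states that DB picks a strongly valid and strongly relevant instrument with probability approaching one (w.p.a.1), even among exponentially many candidates. Their argument passes through Bühlmann's theorem and three lemmas. Hao and Lee (2024) also announce selection consistency for the method, under the name Double-criteria Boosting. Our comparisons are with the 2018 statement only.

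However, that statement is false. In a design with three instruments, DB picks the irrelevant one with limiting probability about $0.39$. In a design with $n$ independent instruments and the default exponents, it picks an irrelevant one w.p.a.1. Moreover, no other selection rule can deliver the statement. The last fact reflects the known difficulty of detecting locally invalid instruments; see DiTraglia (2016) and Guo (2021).

We therefore do not prove the theorem at its stated strength. We prove its conclusion under additional conditions, by one deterministic induction and a standard maximal inequality. The original criterion also needs the Berry–Esseen bound. No convergence theory for boosting and no result of LX is used. With a fixed number of instruments and a nondegenerate design, our condition on the correlations is also necessary.

The induction follows the pattern of exact recovery proofs for greedy algorithms, as in Tropp (2004). The correlation condition is related to the partial orthogonality of Huang, Horowitz, and Ma (2008). Stabilizing a ratio by adding a constant is also a familiar device; see, e.g., Tusher, Tibshirani, and Chu (2001).

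Section 2 gives the model. Section 3 describes DB and the counterexamples. Section 4 states the corrected theorem and its converse, and Section 5 summarizes. The proofs are in Section 6 (Appendix).

## 2 Model

For each $n$, the observations are i.i.d. and satisfy

$$y_i=\beta x_i+u_i,\qquad x_i=\sum_{j=1}^{\ell_n}\gamma_jz_{j,i}+r_i+v_i,\qquad E(v_i|w_i)=0. \tag{1}$$

The instruments $z_{j,i}$ and the approximation error $r_i$ are functions of an observable vector $w_i$. The regressor is scalar, as in the algorithm of LX. We omit the index $i$ in population moments, and write

$$E(z_ju)=b_jn^{-\delta_j},\qquad \gamma_j=a_jn^{-\alpha_j},\qquad \mu_j=\sqrt n\,E(z_ju).$$

The following classification is that of LX.

**Definition 1 (Validity):** Instrument $j$ is strongly valid if $b_j=0$ or $\delta_j>1/2$. Otherwise it is weakly valid if $0<\delta_j\le1/2$, and invalid if $\delta_j=0$.

**Definition 2 (Relevancy):** Instrument $j$ is irrelevant if $a_j=0$. Otherwise it is weakly relevant if $\alpha_j>0$, and strongly relevant if $\alpha_j=0$.

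A known set $\mathcal S$ consists of strongly valid and strongly relevant instruments. The other indices form $\mathcal D=\mathcal A\cup\mathcal B$, where $\mathcal A$ collects those that are strongly valid and strongly relevant, and $\mathcal B$ collects the rest.

We refer to Assumptions 1–5 of LX as the *LX conditions*:

- $\ell_n=O(\exp(Cn^{1-\eta}))$ for some $C>0$ and $0<\eta<1$;
- $\sup_n\sum_j|\gamma_j|<\infty$;
- the instruments are uniformly bounded;
- $E|v|^s<\infty$ for some $s>4/\eta$;
- $E(r^2|w)\le E(v^2)\,n^{-1}\log\ell_n$.

## 3 Double Boosting (DB)

### 3.1 DB Algorithm

Let $\hat\beta$ be the 2SLS estimator based on $\mathcal S$, and let $\hat u_i=y_i-\hat\beta x_i$. Define

$$W_j=\frac1{\sqrt n}\sum_{i=1}^n z_{j,i}\hat u_i,\qquad 
T_j=\frac{|W_j|}{\big(n^{-1}\sum_i z_{j,i}^2\big)^{1/2}\big(n^{-1}\sum_i\hat u_i^2\big)^{1/2}}. \tag{2}$$

Then $T_j^2$ is the statistic $nR^2_{\mathcal V,j}$ of LX. Let $Z_j=(z_{j,1},\dots,z_{j,n})'$, and let $\tilde Z_j$ be $Z_j$ centered and scaled to unit Euclidean length.

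**Algorithm 1.** Fix exponents $r_1,r_2>0$, learning rates $c_m>0$, and $\tau\in\{0,1\}$.

1. Let $V_1$ be the vector of OLS residuals of $x_i$ on a constant and $z_{\mathcal S,i}$.
2. For $m=1,\dots,M$:

   (a) Choose $j_m\in\mathcal D$ to minimize
   $$\omega_{m,j}=\frac{(\tau+T_j^2)^{r_2}}{\big(n\langle\tilde Z_j,V_m\rangle^2/\|V_m\|^2\big)^{r_1}}. \tag{3}$$

   (b) Update the residual by
   $$V_{m+1}=V_m-c_m\langle\tilde Z_{j_m},V_m\rangle\tilde Z_{j_m}. \tag{4}$$

A ratio with zero denominator is $+\infty$. Each $V_m$ has mean zero, so its regression on a constant and $Z_j$ has fitted value $\langle\tilde Z_j,V_m\rangle\tilde Z_j$. Hence **$\tau=0$ is exactly the selection rule of LX**, whose default is $r_1=r_2=1$. The choice $\tau=1$ is our modification.

Minimizing (3) is equivalent to minimizing the score

$$s_{m,j}=\frac{t_j}{|\langle\tilde Z_j,V_m\rangle|^{\kappa}},\qquad t_j=(\tau+T_j^2)^{1/2},\qquad\kappa=\frac{r_1}{r_2}. \tag{5}$$

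### 3.2 Inconsistency of DB under the LX Conditions

Theorem 2 of LX claims that, for $\tau=0$ and each iteration $m$, the LX conditions imply

$$\Pr(\omega_{m,j_m}<\omega_{m,j})\to1\ \text{ for all }j\in\mathcal B,\qquad\text{and}\qquad\Pr(j_m\in\mathcal A)\to1. \tag{6}$$

For the counterexamples, let the coordinates $w_1,w_2,\dots$ of $w$ be independent and uniform on $[-1,1]$. Let $(u^0,v)$ be independent of $w$ and bivariate normal, with zero means, unit variances, and correlation $1/2$. Set $\beta=0$ and $\mathcal S=\{1\}$.

**Theorem 1:** *Each design below satisfies the LX conditions and has $\mathcal A\ne\emptyset$.*

*(a) Let $(z_1,z_2,z_3)=(w_1,w_2,w_2+w_3)$, $x=z_1+z_2+v$, and $u=u^0$. For $\tau=0$, the probability that $j_1$ is the irrelevant instrument $3$ has a positive limit. When $r_1=r_2$, the limit is $\arccos(1/3)/\pi\approx0.39$.*

*(b) Let $z_j=w_j$ for $j\le3$, and $x=z_1+z_2+z_3+v$. For $k\in\{2,3\}$, let design $k$ have $u=u^0+n^{-1/2}w_k$. For every $n$, any rule that selects one index from the data selects a member of $\mathcal A$ with probability below $3/4$ in at least one of the two designs.*

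*(c) Let $z_j=w_j$ for $j\le\ell_n$, $x=z_1+z_2+v$, and $u=u^0$. Suppose that $\ell_n$ obeys the first LX condition and $\ell_n/n^{\kappa/2}\to\infty$. For $\tau=0$, $\Pr(j_1\in\mathcal A)\to0$.*

**Proof:** Appendix A.

**Remark 1:** Part (a) refutes both assertions in (6) at the first iteration, whatever the learning rate or stopping rule. Three steps in Appendix B of LX fail. First, $T_j^2$ is treated as $o_p(1)$ for a strongly valid instrument, whereas in (a) $T_2^2$ converges in law to $2\chi_1^2$. Second, the slope of a univariate regression is assigned the order of the multiple regression coefficient $\gamma_j$. Third, $O_p$ and $o_p$ upper bounds on $\omega_{m,j}$ are used where a lower bound, uniform over $\mathcal B$, is needed.

## 4 Consistency of DB

### 4.1 Sufficient Conditions

From now on, the learning rates are nonrandom and lie in $(0,1)$. LX use $0.01$. Let $e$ be the residual of the population projection of $x$ on a constant and $z_{\mathcal S}$. Below, $K$ is a constant independent of $n$, and the inequalities are required for large $n$.

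**Assumption 1:**

*(i) $\log\ell_n=o(n)$, and $|z_j|\le K$ and $\operatorname{Var}(z_j)\ge1/K$ for all $j$.*

*(ii) $E|x|^3+E|u|^3\le K$, $E(u^2)\ge1/K$, and $E(e^2)\ge1/K$.*

*(iii) $\mathcal S$ is fixed, the eigenvalues of $\operatorname{Var}(z_{\mathcal S})$ are at least $1/K$, $\|E(z_{\mathcal S}x)\|\ge1/K$, and $\max_{j\in\mathcal S}|\mu_j|\le K$.*

Take a nonrandom partition $\mathcal D=\mathcal G\cup\mathcal I\cup\mathcal N$ into good, detectably invalid, and noise instruments. The algorithm does not know this partition. Both it and the nonrandom horizon $M$ may depend on $n$. Put $\lambda(\mathcal J)=\sqrt{\log(2|\mathcal J|)}$ and

$$p_n=\prod_{m<M}(1-c_m),\qquad L_n=1+\sum_{m<M}c_m,\qquad q_n=\frac{\lambda(\mathcal G)}{p_n^{\kappa}},$$

$$\varepsilon_n=\max_{j\in\mathcal N,\,k\in\mathcal G}\max\{|\operatorname{Corr}(z_j,e)|,\,|\operatorname{Corr}(z_j,z_k)|\}+\frac{\lambda(\mathcal G\cup\mathcal N)}{\sqrt n}.$$

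**Assumption 2:**

*(i) $\mathcal G\neq\emptyset$, $\max_{j\in\mathcal G}|\mu_j|\le K$, and $\max_{j\in\mathcal G}|\operatorname{Corr}(z_j,e)|\ge1/K$.*

*(ii) If $\mathcal I\ne\emptyset$, then $\min_{j\in\mathcal I}|\mu_j|/(\lambda(\mathcal I)+q_n)\to\infty$.*

*(iii) If $\mathcal N\ne\emptyset$, then $q_n(L_n\varepsilon_n)^\kappa\to0$.*

The last assumption is needed only for $\tau=0$. With $Q=E(z_{\mathcal S}z_{\mathcal S}')$ and $h=E(z_{\mathcal S}x)$, define

$$\phi=\frac{Q^{-1}h}{h'Q^{-1}h},\qquad\psi_j=\big(z_j-E(z_jx)\,\phi'z_{\mathcal S}\big)u.$$

**Assumption 3:** *If $\mathcal N\ne\emptyset$, then $\min_{j\in\mathcal N}\operatorname{Var}(\psi_j)\ge1/K$ and $|\mathcal N|\{\varepsilon_n+q_n(L_n\varepsilon_n)^\kappa\}\to0$.*

Assumption 1 is a regularity condition, and it holds in every design of Theorem 1. To interpret Assumption 2, let $|\mathcal G|$, $M$, and the learning rates be fixed. Then (iii) says that $\varepsilon_n\to0$. For a fixed set $\mathcal I$, (ii) says that $b_j\ne0$ and $\delta_j<1/2$ on $\mathcal I$. Assumption 3 limits the number of noise instruments, any of which can have $T_j$ near zero by chance.

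**Theorem 2:** *Let Assumptions 1 and 2 hold. If $\tau=0$, let Assumption 3 hold as well. Then*

$$\Pr\big(j_m\in\mathcal G\text{ and }\omega_{m,j_m}<\omega_{m,j}\text{ for all }m\le M\text{ and all }j\in\mathcal D\setminus\mathcal G\big)\to1.$$

*In particular, if $\mathcal G\subseteq\mathcal A$, then (6) holds jointly over $m\le M$ and $j\in\mathcal B$.*

**Proof:** Appendix B.

The conclusion covers any stopping rule that stops by iteration $M$. The next result specializes it to the categories of LX.

**Corollary 1:** *Let the LX conditions and Assumption 1 hold. Let the instruments be mutually uncorrelated, and let $M$ and the learning rates be fixed. Suppose that $\mathcal A\neq\emptyset$, and that the strongly relevant instruments form a fixed finite set in which none has both $b_j\ne0$ and $\delta_j=1/2$. Suppose that the largest $|\gamma_j|$ outside this set, denoted $\bar\gamma_n$, tends to zero. Then (6) holds jointly over $m\le M$ and $j\in\mathcal B$ for $\tau=1$. The same is true for $\tau=0$ if, in addition, $\min_{j\in\mathcal D}\operatorname{Var}(\psi_j)\ge1/K$ and*

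$$\ell_n\big(\bar\gamma_n+\sqrt{n^{-1}\log\ell_n}\big)^{\min(1,\kappa)}\to0.$$

**Proof:** Appendix B.

**Remark 2:** Consider the design of Theorem 1(c) with general $\ell_n$ and with $r_1\le r_2$, the range that LX recommend. The original rule succeeds if $\ell_n=o((n/\log n)^{\kappa/2})$ and fails if $\ell_n/n^{\kappa/2}\to\infty$. In this design, the dimension restriction is therefore sharp up to a logarithmic factor. For any fixed number of iterations, the rule with $\tau=1$ succeeds over the whole exponential range of the LX conditions.

### 4.2 A Necessary and Sufficient Condition in Fixed Dimension

Let $\ell_n$ be fixed, and let $\mathcal U=\{j\in\mathcal D:b_j=0\text{ or }\delta_j\ge1/2\}$ be the set on which $\mu_j$ is bounded. Suppose that the correlations among $e$ and $(z_j)_{j\in\mathcal U}$ converge. Join two of these variables by an edge when their limiting correlation is nonzero. Let $\mathcal C\subseteq\mathcal U$ be the set of instruments connected to $e$ by a path.

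**Theorem 3:** *In this setting, let Assumption 1 hold, and let the learning rates not depend on $n$. Suppose that $\mathcal C\ne\emptyset$ and that the eigenvalues of $\operatorname{Var}((\psi_j)_{j\in\mathcal U})$ are at least $1/K$. For either value of $\tau$:*

*(a) $\Pr(j_m\in\mathcal C)\to1$ for every fixed $m$.*

*(b) If $j\in\mathcal C$ has graph distance $m$ from $e$, then $\liminf_n\Pr(j_m=j)>0$.*

*Consequently, (6) holds for every fixed $m$ if and only if $\mathcal C\subseteq\mathcal A$.*

**Proof:** Appendix C.

## 5 Conclusions

The LX conditions do not imply selection consistency, for DB or for any other rule. Under the conditions of Theorem 2, consistency follows by comparing the best good instrument with two kinds of competitors: those with a large numerator in (5), and those with a small denominator. In the fixed dimensional setting of Theorem 3, this comparison covers every case in which DB is consistent at all fixed iterations. With many noise instruments, chance near-zeros of the numerator can defeat the original rule, and the choice $\tau=1$ removes them.

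## 6 Appendix

### A. Proof of Theorem 1

In each design the instruments are bounded, $r=0$, $\sum_j|\gamma_j|\le3$, and $v$ is normal. Thus the LX conditions hold.

**(a)** Here $\mathcal A=\{2\}$ and $\mathcal B=\{3\}$. The sums $\sqrt{3/n}\sum_iw_{k,i}u_i$, $k=1,2,3$, converge jointly in law to independent standard normals $\xi_k$. Put $\xi=\xi_2-\xi_1$. Since $\hat\beta=\sum_iw_{1,i}u_i/\sum_iw_{1,i}x_i$ and $E(z_jx)=1/3$ for $j=1,2,3$,

$$(T_2,T_3)\xrightarrow{d}\big(|\xi|,\ |\xi+\xi_3|/\sqrt2\big).$$

The population residual is $w_2+v$. Its correlations with $z_2$ and $z_3$ are $1/2$ and $1/(2\sqrt2)$. By (5),

$$\Pr(j_1=3)\to\Pr\big(2^{(\kappa-1)/2}|\xi+\xi_3|<|\xi|\big)>0.$$

For $\kappa=1$ the event is $\xi_3(2\xi+\xi_3)<0$. The two factors are centered and jointly normal with correlation $1/3$, so the probability is $\arccos(1/3)/\pi$.

**(b)** We use Le Cam's two-point method. In design $k$, $E(z_ku)=n^{-1/2}/3$. Hence $\mathcal A=\{3\}$ in design 2, and $\mathcal A=\{2\}$ in design 3. Let $P_2$ and $P_3$ be the laws of the sample. Given $w$, the two laws of $(u,v)$ are normal with the same covariance matrix, and their means differ by $(n^{-1/2}(w_2-w_3),0)$. The Kullback–Leibler divergence is therefore

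$$\mathrm{KL}(P_2,P_3)=n\cdot\frac12\cdot\frac43\cdot\frac{E(w_2-w_3)^2}{n}=\frac49.$$

Pinsker's inequality bounds the total variation distance by $\sqrt{\mathrm{KL}/2}<1/2$ (Tsybakov 2009, Lemma 2.5). Thus any rule $\hat\jmath$ satisfies $P_2(\hat\jmath=3)+P_3(\hat\jmath=2)<3/2$.

**(c)** We use the following fact. A log-concave density on $\mathbb R^2$ with mean zero and identity covariance is at least an absolute constant $c_*>0$ on the disc of radius $1/9$ about the origin (Lovász and Vempala 2007, Theorem 5.14). Krishnapur and Sarkar (2016) use the same fact to study relative anti-concentration.

Let $U$ be the unit vector in the direction of $(\hat u_1,\dots,\hat u_n)'$. Write $V_1/\|V_1\|=\rho U+\sqrt{1-\rho^2}\,U^\perp$, with $U^\perp$ a unit vector orthogonal to $U$. Since $\rho\to_p\operatorname{Corr}(u,w_2+v)=\sqrt3/4$, we have $\sqrt{1-\rho^2}\ge1/2$ w.p.a.1.

Condition on the observations of $(w_1,w_2,u,v)$. The pairs

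$$(X_j,Y_j)=\sqrt3\,\big(\langle Z_j,U\rangle,\langle Z_j,U^\perp\rangle\big),\qquad j\ge3,$$

are then i.i.d. with mean zero and identity covariance. They are log-concave because they are linear images of the uniform law on a cube.

Put $d_n=(\ell_nn^{\kappa/2})^{-1/2}$, so that $\ell_nd_n\to\infty$ and $d_nn^{\kappa/2}\to0$. For large $n$, the rectangle $[-d_n,d_n]\times[1/20,1/10]$ lies in the disc. The probability that no pair falls in it is at most $(1-c_*d_n/10)^{\ell_n-2}\to0$. By Hoeffding's inequality, $n/4\le\|Z_j\|^2\le n$ for all $j$, except with probability at most $\ell_n\exp(-n/72)\to0$.

Hence, w.p.a.1, some $j\ge3$ satisfies

$$T_j\le\frac{2d_n}{\sqrt3},\qquad\frac{|\langle\tilde Z_j,V_1\rangle|}{\|V_1\|}\ge\frac{1/40-d_n}{\sqrt{3n}}.$$

Rescaling $V_1$ to unit length does not affect the selection, and gives $\min_{j\ge3}s_{1,j}=O_p(d_nn^{\kappa/2})=o_p(1)$. On the other hand, $s_{1,2}\ge T_2\xrightarrow{d}|\xi|$ as in (a). Since $\mathcal A=\{2\}$, the result follows. $\square$

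### B. Proof of Theorem 2

Let $g_1$ be the largest absolute sample correlation between $V_1$ and an instrument in $\mathcal G$. Let $\hat\varepsilon$ be the largest absolute sample correlation between an instrument in $\mathcal N$ and either $V_1$ or an instrument in $\mathcal G$. A comparison with an empty $\mathcal I$ or $\mathcal N$ is omitted.

**Lemma 1:** *The event in Theorem 2 occurs whenever $g_1>0$ and*

$$\frac{\max_{j\in\mathcal G}t_j}{(p_ng_1)^\kappa}<\min\Big\{\min_{j\in\mathcal I}t_j,\ \frac{\min_{j\in\mathcal N}t_j}{(L_n\hat\varepsilon)^\kappa}\Big\}. \tag{7}$$

**Proof:** Rescale so that $\|V_1\|=1$. By (4), $\|V_m\|\le1$ for all $m$, and

$$\langle\tilde Z_j,V_{m+1}\rangle=\langle\tilde Z_j,V_m\rangle-c_m\langle\tilde Z_j,\tilde Z_{j_m}\rangle\langle\tilde Z_{j_m},V_m\rangle. \tag{8}$$

Let $g_m$ and $h_m$ be the maxima of $|\langle\tilde Z_j,V_m\rangle|$ over $\mathcal G$ and over $\mathcal N$. If $j_m\in\mathcal G$, then (8) gives

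$$g_{m+1}\ge(1-c_m)g_m,\qquad h_{m+1}\le h_m+c_m\hat\varepsilon.$$

Suppose that $m\le M$ and $j_1,\dots,j_{m-1}\in\mathcal G$. Then $g_m\ge p_ng_1$ and $h_m\le L_n\hat\varepsilon$. The instrument attaining $g_m$ has a score no larger than the left side of (7). Every instrument outside $\mathcal G$ has a score no smaller than the right side. Thus $j_m$ belongs to $\mathcal G$ and strictly beats every instrument outside it. Induction completes the proof. $\square$

The next lemma is a standard maximal inequality.

**Lemma 2:** *Let $(\zeta_i,(f_{j,i})_{j\in\mathcal J})$ be i.i.d. over $i$, with $|f_j|\le K$. Then*

$$E\max_{j\in\mathcal J}\Big|\frac1{\sqrt n}\sum_i\big(f_{j,i}\zeta_i-E(f_j\zeta)\big)\Big|\le2K\lambda(\mathcal J)\sqrt{2E(\zeta^2)}.$$

**Proof:** Let $\sigma_i$ be independent symmetric signs. Symmetrization (van der Vaart and Wellner 1996, Lemma 2.3.1) bounds the left side by $2E\max_j|n^{-1/2}\sum_i\sigma_if_{j,i}\zeta_i|$. Put $B^2=K^2n^{-1}\sum_i\zeta_i^2$. Given the data, each signed sum and its negative have moment generating function at most $\exp(t^2B^2/2)$, because $\cosh t\le\exp(t^2/2)$. By Jensen's inequality, the conditional mean of the maximum is at most

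$$\inf_{t>0}\{\lambda(\mathcal J)^2/t+tB^2/2\}=\sqrt2\,B\lambda(\mathcal J).$$

Finally, $E(B)\le K\sqrt{E(\zeta^2)}$. $\square$

**Proof of Theorem 2:** We verify (7).

*Sampling errors.* We have $\sqrt n(\hat\beta-\beta)=\hat\phi'n^{-1/2}\sum_iz_{\mathcal S,i}u_i$, where $\hat\phi$ is the sample version of $\phi$. By Assumption 1 and Chebyshev's inequality, this is $O_p(1)$. For the same reason, $\hat\phi$ and the initial OLS coefficients are within $O_p(n^{-1/2})$ of their population values. In particular, the entries of $V_1$ differ from $e_i$ by $O_p(n^{-1/2})$, uniformly in $i$.

The third moment bounds give $n^{-1}\sum_i\hat u_i^2=E(u^2)+o_p(1)$ and $n^{-1}\|V_1\|^2=E(e^2)+o_p(1)$. By Lemma 2, the first two sample moments of the instruments are uniformly consistent. Hence the second moments and variances that normalize (2) and the sample correlations are uniformly bounded above and away from zero, w.p.a.1. Applying Lemma 2 to $z_j$, $z_jz_k$, and $z_je$ now gives

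$$1/g_1=O_p(1),\qquad\hat\varepsilon=O_p(\varepsilon_n). \tag{9}$$

Next,

$$W_j=\frac1{\sqrt n}\sum_iz_{j,i}u_i-\sqrt n(\hat\beta-\beta)\,\frac1n\sum_iz_{j,i}x_i.$$

Applying Lemma 2 to $z_ju$ and $z_jx$ shows that, for any nonrandom nonempty $\mathcal J\subseteq\mathcal D$,

$$\max_{j\in\mathcal J}|W_j-\mu_j|=O_p(\lambda(\mathcal J)),\qquad
\max_{j\in\mathcal J}\Big|W_j-\frac1{\sqrt n}\sum_i\psi_{j,i}\Big|=O_p\Big(\frac{\lambda(\mathcal J)}{\sqrt n}\Big). \tag{10}$$

*The comparison.* By (9), (10), and Assumption 2(i), the left side of (7) is $O_p(q_n)$. By (10) and Assumption 2(ii), $\min_{\mathcal I}t_j/q_n\to_p\infty$. If $\tau=1$, then $t_j\ge1$, so (9) and Assumption 2(iii) settle the comparison with $\mathcal N$. This proves the theorem for $\tau=1$.

*The case $\tau=0$.* Put $\Delta_n=\varepsilon_n+q_n(L_n\varepsilon_n)^\kappa$ and fix $\vartheta>0$. By (9) and (10), there is a constant $B$ with the following property for large $n$. Outside an event of probability at most $\vartheta$, the comparison with $\mathcal N$ can fail only if

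$$\Big|n^{-1/2}\sum_i\psi_{j,i}\Big|\le B\Delta_n\quad\text{for some }j\in\mathcal N. \tag{11}$$

The Berry–Esseen theorem says that the distribution function of a standardized sum of $n$ i.i.d. variables, with variance $\sigma^2$ and third absolute central moment $m_3$, is uniformly within $3m_3/(\sigma^3\sqrt n)$ of the standard normal one (Feller 1971, Section XVI.5). For $j\in\mathcal N$, the $\psi_j$ have uniformly bounded third moments and variances at least $1/K$. Whatever their means, a union bound shows that (11) has probability $O(|\mathcal N|(\Delta_n+n^{-1/2}))$. This tends to zero by Assumption 3, since $n^{-1/2}=O(\varepsilon_n)$. As $\vartheta$ is arbitrary, (7) holds w.p.a.1. $\square$

**Proof of Corollary 1:** Take $\mathcal G=\mathcal A$. Let $\mathcal I$ consist of the strongly relevant members of $\mathcal B$, and let $\mathcal N=\mathcal B\setminus\mathcal I$. Then $q_n$ and $L_n$ are constant, $\mu_j\to0$ on $\mathcal G$, and $|\mu_j|\to\infty$ on the fixed set $\mathcal I$. Since the instruments are uncorrelated, uniformly in $j\in\mathcal D$,

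$$\operatorname{Cov}(z_j,e)=\operatorname{Cov}(z_j,x)=\gamma_j\operatorname{Var}(z_j)+O\big(\sqrt{n^{-1}\log\ell_n}\big).$$

This gives Assumption 2(i), after enlarging $K$, and $\varepsilon_n=O(\bar\gamma_n+\sqrt{n^{-1}\log\ell_n})$. Assumption 2 follows, and the additional conditions for $\tau=0$ give Assumption 3. $\square$

### C. Proof of Theorem 3

**(a)** Apply Theorem 2 with $\mathcal G=\mathcal C$, $\mathcal N=\mathcal U\setminus\mathcal C$, and $\mathcal I=\mathcal D\setminus\mathcal U$. Some member of $\mathcal C$ is adjacent to $e$. No member of $\mathcal N$ is adjacent to $e$ or to $\mathcal C$, so $\varepsilon_n\to0$. Also $|\mu_j|\to\infty$ on $\mathcal I$. Thus Assumptions 2 and 3 hold for every fixed $M$.

**(b)** Let $e,k_1,\dots,k_m=j$ be a shortest path. We show that DB follows this path with probability bounded away from zero.

Let $V_1^*=V_1/\|V_1\|$, and define $V_a^*$ by (4) with the selections forced to be $k_1,\dots,k_{a-1}$. By (8), $\langle\tilde Z_{k_b},V_a^*\rangle$ converges in probability to a constant $\nu_{a,b}$, and

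$$\nu_{a+1,b}=\nu_{a,b}-c_a\nu_{a,a}\lim_n\operatorname{Corr}(z_{k_a},z_{k_b}).$$

Only consecutive vertices of a shortest path are adjacent. By induction, $\nu_{a,a}\ne0$ and $\nu_{a,b}=0$ for $b>a$.

Choose $H>2$ with $2/H<\min_{a\le m}|\nu_{a,a}|^\kappa$. Let $E_n$ be the event that

$$H^{m-a+1}<t_{k_a}<2H^{m-a+1}\ \text{ for }a\le m,\qquad t_k>H^{m+1}\ \text{ for all other }k\in\mathcal D.$$

By (10), $t_k\to_p\infty$ for $k\in\mathcal D\setminus\mathcal U$. Every subsequence has a further subsequence along which the mean and covariance of $(n^{-1/2}\sum_i\psi_{k,i})_{k\in\mathcal U}$ converge, as do $E(u^2)$ and each $E(z_k^2)$. Along it, (10) and Lyapunov's central limit theorem show that $(T_k)_{k\in\mathcal U}$ converges in law to the absolute values of a nondegenerate normal vector. The restrictions that $E_n$ places on these coordinates define a nonempty open subset of the positive orthant. Hence $\liminf_n\Pr(E_n)>0$.

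Work on $E_n$, discarding an event of vanishing probability, and suppose that the first $a-1$ selections are $k_1,\dots,k_{a-1}$. With $V_1$ scaled to unit length, the scores at iteration $a$ satisfy:

- $s_{a,k_a}<H^{m-a+2}$, by the choice of $H$;
- $s_{a,k}\ge t_k>H^{m-a+2}$ if $k$ is off the path, or if $k=k_b$ with $b<a$;
- $s_{a,k_b}>H^{m+1}$ if $b>a$, because $t_{k_b}>1$ and $\nu_{a,b}=0$.

Thus $j_a=k_a$, and induction gives (b).

If $\mathcal C\subseteq\mathcal A$, the application of Theorem 2 in (a) gives (6) for every fixed $m$. Otherwise (b) contradicts (6) at some fixed iteration. $\square$
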